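\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\sB}{\mathscr B}
\newcommand{\sE}{\mathscr E}
\newcommand{\sH}{\mathscr H}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\sX}{\mathscr X}
\newcommand{\sfL}{\mathsf L}
\newcommand{\tL}{\widetilde{\mathsf L}}
\newcommand{\ldef}{{\mathsf L_{\rm def}}}
\newcommand{\Hall}{\mathscr H_{\rm all}}
\newcommand{\hh}{\mathsf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

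\title{Realizable $\sH$-Consistent Loss Functions for Learning to Defer\\
with Dimension-Free and Optimal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study surrogate losses for learning to defer that are realizable $\sH$-consistent and also admit an $\sH$-consistency bound. For general costs, the best published bound is linear with constant $N=n+n_e$, where $n$ counts the labels and $n_e$ the experts. For every $k\le N$, we construct an analytic surrogate that has both guarantees with constant $k$, for arbitrary costs and any number of experts. Its range and its Lipschitz constant are bounded independently of $N$. It also finds a $k$-approximation of the best tie-free hypothesis in any class closed under scaling, without realizability and without minimizability gaps. The sublevel sets of its conditional error are $(k-2)$-connected, and we prove matching lower bounds showing that this degree of connectivity forces the constant $k$. Thus the best constant is $1$ with no restriction on sublevel sets, $2$ when they must be connected, and $N$ when they must be contractible. We also show that no convex surrogate is realizable $\sH$-consistent, and that the known realizable logistic and generalized cross-entropy surrogates are not Bayes-consistent for general costs.
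\end{abstract}

\section{Introduction}

A prediction system often has access to experts, such as a physician or a larger model, whose answers come at a price. In \emph{learning to defer} (L2D), the system learns, for each input, whether to output one of $n$ labels or to consult one of $n_e$ experts. The resulting deferral loss is discontinuous, so training relies on a surrogate.

Three guarantees are commonly asked of a surrogate: Bayes-consistency, realizable $\sH$-consistency, and an $\sH$-consistency bound. \citet{mao24b} first obtained all three, for one expert. For general costs, their result covers a single loss, of mean absolute error type, and their bound has the constant $n+1$. \citet{mao25} extended it to several experts, with the constant $N=n+n_e$. That bound says nothing until the surrogate regret falls below $1/N$.

We remove this dependence on $N$ and determine what its removal costs. In Section~\ref{sec:new}, we define surrogates $\sfL_1,\dots,\sfL_N$, of which $\sfL_N$ is the earlier loss. We show that $\sfL_k$ is realizable $\sH$-consistent, as a special case of an approximation guarantee valid for all distributions (Section~\ref{sec:real}). We then prove an $\sH$-consistency bound with constant $k$ (Section~\ref{sec:bounds}), and show that the sublevel sets of the conditional error are $(k-2)$-connected (Section~\ref{sec:order}). A variant that grows linearly on confident mistakes, as the logistic loss does, is given in Section~\ref{sec:growth}.

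In Section~\ref{sec:lower}, we prove that this trade-off is exact among continuous surrogates. Since rescaling a loss changes its constant, we give the lower bound under two normalizations, and also in a form that needs none. Table~\ref{tab:summary} summarizes the upper bounds. Related work and notation come first, and all proofs are in the appendix.

\begin{table}[t]
\centering\small
\caption{Realizable $\sH$-consistent surrogates and their $\sH$-consistency bounds $\Gamma$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Surrogate & Experts & Costs & $\Gamma(t)$\\
\midrule
\citet{mao24b}, $0\le q<1$ & one & error of a deterministic expert & $\sqrt{2(n+1)^q\,t}$\\
\citet{mao24b}, $q=1$ & one & general & $(n+1)\,t$\\
\citet{mao25}, $q=1$ & any & general & $(n+n_e)\,t$\\
\midrule
$\sfL_k$ & any & general & $k\,t$\\
$\sfL_2$ (connected sublevel sets) & any & general & $2\,t$\\
$\sfL_1$ & any & general & $t$\\
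\bottomrule
\end{tabular}
\end{table}

\section{Related work}

L2D was formulated by \citet{madras}. Bayes-consistent surrogates were given by \citet{ms20} and \citet{vn22}, and $\sH$-consistency bounds for several experts by \citet{mao24a}. \citet{moz23} showed that the first two surrogates are not realizable $\sH$-consistent and proposed one that is. The closest works to ours are \citet{mao24b,mao25}, reviewed in Section~\ref{sec:existing}.

Several recent papers improve regret bounds outside the realizable framework. \citet{mont26} prove a square-root excess error bound whose constant is independent of $n_e$ at a fixed weight per expert. \citet{cao25} and \citet{mz26} construct smooth convex surrogates with linear bounds for classification and structured prediction. By Proposition~\ref{prop:convex} below, a convex loss with argmax prediction cannot be realizable $\sH$-consistent for L2D. For jointly trained routers and classifiers, \citet{liu26} obtain linear bounds whose constants grow with the numbers of models and labels.

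We use several existing ideas. A loss that dominates the target and converges to it under scaling gives a bound with constant one. This is the principle of the ramp and $\rho$-margin losses \citep{mk11,aw22b}, and $\sfL_1$ is a smooth instance of it. Concave penalties favoring confident outputs are familiar from entropy minimization \citep{gb04}. The ratio of symmetric polynomials in our penalty occurs in volume sampling \citep{drvw}, and \citet{cao25} also use sparse distributions over actions to reduce a regret constant. Connectedness of sublevel sets is a standard test for the absence of spurious valleys \citep{fb17,vbb19}. To our knowledge, the losses $\sfL_k$ with $1<k<N$ and the relation between connectivity and consistency constants are new.

\section{Preliminaries}

\subsection{Learning to defer: problem setup}

There are $N$ actions. An example is a pair $(x,c)$, where $x$ lies in an infinite input space $\sX$ and $c\in\sK\subseteq[0,1]^N$ lists the costs of the actions. We treat two settings together.
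\begin{itemize}
\item \emph{Single-stage.} The actions are $n\ge2$ labels and $n_e\ge1$ experts. The set $\sK$ consists of the vectors with $c_a=1_{a\ne y}$ for all $a\in[n]$, for some true label $y\in[n]$, and with arbitrary expert costs. We put $N_0=n_e+1$.
\item \emph{Two-stage.} The actions are $N=n_e\ge2$ experts, and $\sK=[0,1]^N$. We put $N_0=n_e$.
\end{itemize}
We allow every distribution on $\sX\times\sK$. Expert costs may therefore be functions of $(x,y)$, as in \citet{mao24b}, or random given $(x,y)$, as for the human experts of \citet{moz23}.

A hypothesis is a measurable map $h\colon\sX\to\R^N$. It selects the action $\hh(x)$ of highest score, with ties going to the smallest index, and incurs the \emph{deferral loss} $\ldef(h(x),c)=c_{\hh(x)}$. A \emph{surrogate} is a measurable function $\sfL\colon\R^N\times\sK\to[0,\infty)$ that is continuous in its first argument. We write $\Delta$ for the probability simplex in $\R^N$, $e_a$ for its vertices, $\one$ for the all-ones vector, and $s(u)$ for the softmax of $u$, so that $s_a(u)=\exp(u_a)/\sum_b\exp(u_b)$.

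\subsection{Consistency guarantees}

Let $\sE_\sfL(h)=\E[\sfL(h(x),c)]$ and $\sE^*_\sfL(\sH)=\inf_{h\in\sH}\sE_\sfL(h)$. The \emph{minimizability gap} is
\[
\sM_\sfL(\sH)=\sE^*_\sfL(\sH)-\E_x\Big[\inf_{h\in\sH}\E[\sfL(h(x),c)\mid x]\Big].
\]
An \emph{$\sH$-consistency bound} \citep{aw22a} is an inequality
\begin{equation}\label{eq:H}
\sE_\ldef(h)-\sE^*_\ldef(\sH)+\sM_\ldef(\sH)\le\Gamma\big(\sE_\sfL(h)-\sE^*_\sfL(\sH)+\sM_\sfL(\sH)\big)
\end{equation}
valid for all $h\in\sH$ and all distributions, with $\Gamma$ non-decreasing and $\Gamma(t)\to0$ as $t\to0$. The gaps vanish for the class $\Hall$ of all measurable functions. In that case \eqref{eq:H} gives \emph{Bayes-consistency}: every sequence minimizing $\sE_\sfL$ over $\Hall$ also minimizes $\sE_\ldef$.

A class $\sH$ is \emph{symmetric and complete} if $\{h(x):h\in\sH\}=\R^N$ for every $x$. It is \emph{closed under scaling} if $\alpha h\in\sH$ for all $h\in\sH$ and $\alpha\in\R$. A hypothesis is \emph{tie-free} if its highest score is almost surely unique. Let $\sE^\circ(\sH)$ be the infimum of $\sE_\ldef$ over the tie-free members of $\sH$. If $\sH$ is closed under adding constant vectors, as are linear models and networks with output biases, then $\sE^\circ(\sH)=\sE^*_\ldef(\sH)$ (Appendix~\ref{app:upper}).

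\begin{definition}\label{def:real}
A sequence $(h_i)$ in $\sH$ is \emph{minimizing} if $\sE_\sfL(h_i)\to\sE^*_\sfL(\sH)$. The surrogate $\sfL$ is \emph{realizable $\sH$-consistent} if $\sE_\ldef(h_i)\to0$ for every minimizing sequence whenever some tie-free $h^*\in\sH$ has $\sE_\ldef(h^*)=0$. It has \emph{approximation ratio} $\rho$ if
\[
\limsup_i\sE_\ldef(h_i)\le\rho\,\sE^\circ(\sH)
\]
for every class $\sH$ closed under scaling, every distribution, and every minimizing sequence.
\end{definition}

Realizable consistency is due to \citet{ls13}. We use sequences because exact minimizers often do not exist. The proof of \citet{mao24b} also takes $h^*$ to be tie-free. Any finite approximation ratio implies realizable $\sH$-consistency for classes closed under scaling, and the ratio is unchanged when $\sfL$ is multiplied by a positive constant.

\subsection{Existing surrogate losses}\label{sec:existing}

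For one expert, with $s=s(u)$, the surrogates of \citet{mao24b} are
\begin{equation}\label{eq:old}
\sfL_{\rm RL2D}(u,c)=c_{n+1}\Psi(s_y)+(1-c_{n+1})\Psi(s_y+s_{n+1}).
\end{equation}
The main choices are $\Psi_0(t)=-\log t$ and $\Psi_q(t)=(1-t^q)/q$ for $q\in(0,1]$. For binary costs, $\Psi_0$ gives the loss of \citet{moz23}, up to a constant factor. All these losses are realizable $\sH$-consistent, with the bounds listed in Table~\ref{tab:summary}.

For $q=1$, both \eqref{eq:old} and its single-stage extension to several experts \citep{mao25} simplify to
\[
\sfL_{\rm mae}(u,c)=\ip c{s(u)}.
\]
\citet{mao25} also treat the two-stage setting, under additional assumptions on the costs when $n_e>2$.

\section{New surrogate losses}\label{sec:new}

\subsection{Derivation}

The factor $N$ for $\sfL_{\rm mae}$ arises because the selected action may carry softmax mass only $1/N$. To obtain the factor $k$, we add a penalty that covers the shortfall $1/k-\max_a s_a$. To keep the sublevel sets well connected, we choose it concave and equal to zero on \emph{$k$-sparse} vectors, those with at most $k$ nonzero entries.

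Let $\sigma_j(s)=\sum_{|T|=j}\prod_{a\in T}s_a$ be the $j$th elementary symmetric polynomial, with $\sigma_{N+1}=0$. For $k\in[N]$ and $s\in\Delta$, define
\[
\Omega_k(s)=\frac{k+1}{k}\,\frac{\sigma_{k+1}(s)}{\sigma_k(s)},\qquad
\ell_k(s,c)=\ip cs+\Omega_k(s),
\]
with $\Omega_k(s)=0$ if $\sigma_k(s)=0$. Our surrogate is
\begin{equation}\label{eq:new}
\sfL_k(u,c)=\ell_k(s(u),c).
\end{equation}
It can be evaluated in $O(kN)$ operations. We have $\sfL_N=\sfL_{\rm mae}$, and the first two penalties are
\[
\Omega_1(s)=1-\sum_a s_a^2,\qquad
\Omega_2(s)=\frac{1-3\sum_as_a^2+2\sum_as_a^3}{2\big(1-\sum_as_a^2\big)}.
\]
We also use a clipped version with values in $[0,1]$:
\[
\bar\ell_k(s,c)=\min\Big\{\ell_k(s,c),\ 1,\ \tfrac Nk\ip cs\Big\},\qquad
\bar\sfL_k(u,c)=\bar\ell_k(s(u),c).
\]

\begin{lemma}\label{lem:basic}
Let $\ell\in\{\ell_k,\bar\ell_k\}$.
\begin{enumerate}
\item[(P1)] For every $c$, the function $\ell(\cdot,c)$ is continuous and concave on $\Delta$.
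\item[(P2)] If $s$ is $k$-sparse, then $\ell(s,c)=\ip cs$.
\item[(P3)] If $s_b=\max_as_a$, there is $\pi\in\Delta$ with $\pi_b\ge1/k$ such that $\ell(s,c)\ge\ip c\pi$ for all $c$.
\end{enumerate}
Moreover, $\sfL_k(\cdot,c)$ is analytic, takes values in $[0,1+1/k]$, and is $\frac32$-Lipschitz for $\|\cdot\|_\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The last statement shows that the gains below do not come from rescaling. To reach the constant $k$ by rescaling $\sfL_{\rm mae}$, one would have to multiply its range and its Lipschitz constant by $N/k$.

\subsection{Realizable $\sH$-consistency}\label{sec:real}

\begin{theorem}\label{thm:real}
Let $\sH$ be closed under scaling and $\sfL\in\{\sfL_k,\bar\sfL_k\}$. For every distribution and every $h\in\sH$,
\[
\sE_\ldef(h)\le k\,\sE^\circ(\sH)+k\big(\sE_\sfL(h)-\sE^*_\sfL(\sH)\big).
\]
Hence $\sfL$ has approximation ratio $k$ and is realizable $\sH$-consistent. For $\bar\sfL_k$, realizable consistency also holds when $h^*$ has ties, provided all its highest-scoring actions almost surely have cost zero.
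\end{theorem}

The proof, in Appendix~\ref{app:upper}, combines (P3) with the scaling argument of \citet{moz23} and \citet{mao24b}. For $k=1$ and a class that also has output biases, the theorem reads
\[
\sE_\ldef(h)-\sE^*_\ldef(\sH)\le\sE_{\sfL_1}(h)-\sE^*_{\sfL_1}(\sH).
\]
This compares the two estimation errors directly, for every distribution.

\subsection{$\sH$-consistency bounds and Bayes-consistency}\label{sec:bounds}

For a distribution $\mu$ on $\sK$, we call $u\mapsto\E_{c\sim\mu}[\sfL(u,c)]$ a \emph{conditional error}. We say that $\sfL$ \emph{preserves the Bayes error} if
\[
\inf_u\E_{c\sim\mu}[\sfL(u,c)]=\min_a\E_{c\sim\mu}[c_a]\qquad\text{for every }\mu.
\]
This condition fixes the scale of $\sfL$. It also underlies the embedding framework of \citet{ffw}.

\begin{theorem}\label{thm:H}
Let $\sfL\in\{\sfL_k,\bar\sfL_k\}$. Then $\sfL$ preserves the Bayes error. If $\sH$ is symmetric and complete, then for every distribution and every $h\in\sH$,
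\[
\sE_\ldef(h)-\sE^*_\ldef(\sH)+\sM_\ldef(\sH)\le k\big(\sE_\sfL(h)-\sE^*_\sfL(\sH)+\sM_\sfL(\sH)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses the fact that the vector $\pi$ in (P3) does not depend on $c$. Taking $\sH=\Hall$ gives an excess error bound.

\begin{corollary}
For $\sfL\in\{\sfL_k,\bar\sfL_k\}$, every distribution and every $h\in\Hall$,
\[
\sE_\ldef(h)-\sE^*_\ldef(\Hall)\le k\big(\sE_\sfL(h)-\sE^*_\sfL(\Hall)\big).
\]
In particular, $\sfL$ is Bayes-consistent.
\end{corollary}

\subsection{Connectivity of sublevel sets}\label{sec:order}

The bounds so far favor $k=1$. A larger $k$ gives a better-behaved conditional error, in the following sense.

\begin{definition}
A \emph{sublevel set} of $\sfL$ is a set $U=\{u\in\R^N:\E_{c\sim\mu}[\sfL(u,c)]<\tau\}$, where $\mu$ is a distribution on $\sK$ and $\tau\in\R$. The surrogate has \emph{order $k$} if every nonempty sublevel set $U$ is $(k-2)$-connected. That is, for $0\le j\le k-2$, every continuous map from the sphere $S^j$ to $U$ extends to a continuous map from the ball $B^{j+1}$ to $U$.
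\end{definition}

Order $1$ is no restriction. Order $2$ says that the sublevel sets are path-connected, so no barrier separates a score vector from the nearly optimal ones. A surrogate whose nonempty sublevel sets are contractible has every order. This includes all surrogates that are convex in $u$ or in $s(u)$, such as $\sfL_{\rm mae}$ and \eqref{eq:old} with $\Psi=\Psi_q$.

\begin{theorem}\label{thm:order}
The surrogates $\sfL_k$ and $\bar\sfL_k$ have order $k$.
\end{theorem}

The proof is in Appendix~\ref{app:order}. Concavity lets us deform a $j$-sphere, inside the sublevel set, to $(j+1)$-sparse vectors. We then contract it to an optimal vertex through $k$-sparse vectors, on which the penalty is zero.

\subsection{A variant with linear growth}\label{sec:growth}

Unlike the logistic loss, a bounded loss saturates on confident mistakes. \citet{mont26} point out this weakness of $\sfL_{\rm mae}$. It can be avoided using the sparsemax map of \citet{ma16}, given by $p_a(u)=(u_a-\theta(u))_+$, where $\theta(u)$ is the unique number for which $p(u)\in\Delta$. Define
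\[
\sfL^\sharp_k(u,c)=\ell_k(p(u),c)+\Big(\theta(u)-\max_{a\in\argmin c}u_a\Big)_+ .
\]

\begin{theorem}\label{thm:growth}
The surrogate $\sfL_k^\sharp$ has order $k$, satisfies the conclusions of Theorem~\ref{thm:H}, and is realizable $\sH$-consistent for every $\sH$ closed under scaling. In addition,
\[
\sfL^\sharp_k(u,c)\ge\max_au_a-\max_{a\in\argmin c}u_a-1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:order}. We claim neither smoothness nor an approximation ratio for this variant.

\section{Relationship between consistency constants and connectivity}\label{sec:lower}

\subsection{Matching lower bounds}

The next theorem applies to all surrogates. It assumes no symmetry, no differentiability and no particular dependence on the costs.

\begin{theorem}\label{thm:lower}
Let $\sfL$ be a surrogate of order $k\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $k\le N$ and that $\sfL$ preserves the Bayes error. If \eqref{eq:H} holds for $\Hall$ with $\Gamma(t)=Ct$, then $C\ge k$.
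\item[(b)] Suppose that $k\le N_0$, that $\sfL$ takes values in $[0,1]$, and that $\sfL$ is realizable $\sH$-consistent for every $\sH$ closed under scaling. If \eqref{eq:H} holds for $\Hall$, then $\Gamma(t)\ge1$ for all $t>1/k$. In particular, $\Gamma(t)=Ct$ requires $C\ge k$.
\item[(c)] Suppose that $k\le N_0$. If $\sfL$ has approximation ratio $\rho$, then $\rho\ge k$.
\end{enumerate}
All three bounds are attained by $\bar\sfL_k$. Bounds (a) and (c) are also attained by $\sfL_k$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Connectivity allows us to span a $(k-1)$-simplex of good score vectors between $k$ actions. The Knaster--Kuratowski--Mazurkiewicz lemma then gives a good score vector at which all $k$ actions tie. The surrogate must charge that vector for each of the $k$ possible mistakes, and these charges cannot all be large. The proof uses distributions in which expert costs are random given $(x,y)$.

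Among surrogates that preserve the Bayes error, the optimal constant at order $k$ is therefore exactly $k$. Any such surrogate with a constant below $2$, including $\sfL_1$, has a disconnected sublevel set. At the other end, the constant $N$ of \citet{mao24b,mao25} is optimal when the sublevel sets are contractible. Without any normalization, (c) shows that a surrogate convex in the softmax cannot have an approximation ratio below $N_0$, whereas $\sfL_2$ has ratio $2$.

\subsection{Convex and cross-entropy surrogates}

Two further results explain why losses of a new form are needed. The first extends the counterexamples of \citet{moz23} from two particular losses to all convex ones.

\begin{proposition}\label{prop:convex}
If $N\ge3$, no surrogate that is convex in $u$ is realizable $\sH$-consistent for every $\sH$ closed under scaling.
\end{proposition}

The second shows that the bounds of \citet{mao24b} for $q<1$ cannot be extended to general costs.

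\begin{proposition}\label{prop:old}
Let $q\in[0,1)$ and $1/(1+2^{1-q})<\gamma<1/2$. The loss \eqref{eq:old} with $\Psi=\Psi_q$ is not Bayes-consistent for the constant cost $\gamma$. The same holds for the classification error of an expert who errs with probability $\gamma$, independently of $(x,y)$.
\end{proposition}

Both are proved in Appendix~\ref{app:neg}. \citet{moz23} asked whether their surrogate is Bayes-consistent, and \citet{mao24b} answered positively for an expert that is a deterministic function of $x$. The case $q=0$ shows that the answer is negative for random experts.

\section{Conclusion}

For arbitrary costs and any number of experts, realizable $\sH$-consistency is compatible with a linear $\sH$-consistency bound whose constant does not depend on the number of actions. The optimal constant is determined by the connectivity required of the sublevel sets, and $\sfL_2$ attains it for connected ones. Connectivity here concerns the scores at a single input. It does not imply that training a parametric model is tractable, and we have not evaluated the losses empirically.

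\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We use the theorem of \citet{ml57}: for $1\le j\le N$, the ratio $\sigma_j/\sigma_{j-1}$ is concave on $(0,\infty)^N$.

\paragraph{(P1) and (P2).}
Fix a set $T_0$ of $k$ actions. Every set of $k+1$ actions has an element outside $T_0$, so $\sigma_{k+1}(s)\le\sigma_k(s)\sum_{a\notin T_0}s_a$. Therefore
\[
0\le\Omega_k(s)\le2\sum_{a\notin T_0}s_a .
\]
Thus $\Omega_k$ vanishes and is continuous at every $k$-sparse point. At all other points $\sigma_k>0$, so $\Omega_k$ is continuous on $\Delta$. It is concave by the Marcus--Lopes theorem and continuity; for $k=N$ it is zero. This proves both properties for $\ell_k$. They pass to $\bar\ell_k$ because a minimum of concave functions is concave and $\ip cs\le\min\{1,\frac Nk\ip cs\}$.

\paragraph{(P3).}
Since $1-\sum_{a\in T}s_a=\sum_{a\notin T}s_a$, we have
\[
\sum_{|T|=k}\Big(\prod_{a\in T}s_a\Big)\Big(1-\sum_{a\in T}s_a\Big)=(k+1)\sigma_{k+1}(s).
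\]
When $\sigma_k(s)>0$, this says
\begin{equation}\label{eq:avg}
k\,\Omega_k(s)=\E_T\Big[1-\sum_{a\in T}s_a\Big],
\end{equation}
where the $k$-set $T$ is drawn with probability proportional to $\prod_{a\in T}s_a$.

If $s_b\ge1/k$, take $\pi=s$. Otherwise $s$ has more than $k$ nonzero entries, and \eqref{eq:avg} gives $\Omega_k(s)\ge1/k-s_b$. Let $\pi$ be the point of the segment from $s$ to $e_b$ with $\pi_b=1/k$. Then $\pi_a\le s_a$ for $a\ne b$, so
\[
\ip c\pi\le\ip cs+1/k-s_b\le\ell_k(s,c).
\]
Also $\ip c\pi\le1$. Finally, $s_b\ge1/N$ gives $\pi\le\frac Nks$ coordinatewise. Hence $\ip c\pi\le\bar\ell_k(s,c)$ as well.

\paragraph{Regularity.}
Analyticity follows from $\sigma_k(s(u))>0$, and the range from \eqref{eq:avg}. Let $D$ denote the derivative with respect to $u$ in a direction $v$ with $\|v\|_\infty\le1$. For $w\in[0,1]^N$,
\[
|D\ip w{s(u)}|=|\mathrm{Cov}_{a\sim s(u)}(w_a,v_a)|\le\tfrac12 .
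\]
In \eqref{eq:avg}, the probability of $T$ is proportional to $\exp(\sum_{a\in T}u_a)$. Thus
\[
k\,D\Omega_k=\mathrm{Cov}_T\Big(1-\sum_{a\in T}s_a,\ \sum_{a\in T}v_a\Big)-\E_T\Big[D\sum_{a\in T}s_a\Big],
\]
which is at most $k/2+1/2$ in absolute value. So $|D\sfL_k|\le1+\frac1{2k}\le\frac32$. \qed

\section{Proofs of the consistency guarantees}\label{app:upper}

\paragraph{Removing ties.}
Suppose that $\sH$ is closed under adding constant vectors. Let $h\in\sH$, $v=(N,N-1,\dots,1)$ and $h_\epsilon=h+\epsilon v$. For $a\ne b$, the events $\{h(x)_a-h(x)_b=\epsilon(v_b-v_a)\}$ are disjoint for distinct $\epsilon$. So $h_\epsilon$ is tie-free for all but countably many $\epsilon$. At each $x$, it selects $\hh(x)$ once $\epsilon>0$ is small enough. Bounded convergence gives $\sE^\circ(\sH)\le\sE_\ldef(h)$, and hence $\sE^\circ(\sH)=\sE^*_\ldef(\sH)$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
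By (P3) with $b=\hh(x)$, we have $\sfL(h(x),c)\ge c_{\hh(x)}/k$. Hence
\[
\sE_\ldef(h)\le k\,\sE_\sfL(h)=k\,\sE^*_\sfL(\sH)+k\big(\sE_\sfL(h)-\sE^*_\sfL(\sH)\big).
\]
Let $h^*\in\sH$ be tie-free. As $\alpha\to+\infty$, $s(\alpha h^*(x))\to e_{\hh^*(x)}$ almost surely. By (P1), (P2) and bounded convergence, $\sE_\sfL(\alpha h^*)\to\sE_\ldef(h^*)$. Therefore $\sE^*_\sfL(\sH)\le\sE^\circ(\sH)$, which proves the inequality.

If instead all highest-scoring actions of $h^*$ have cost zero, then almost surely
\[
\bar\sfL_k(\alpha h^*(x),c)\le\tfrac Nk\ip c{s(\alpha h^*(x))}\longrightarrow0 .
\]
So $\sE^*_{\bar\sfL_k}(\sH)=0$, and the first display gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Fix $\mu$, and put $\bar c=\E_\mu[c]$ and $c^*=\min_a\bar c_a$. If $u_b$ is a maximal coordinate of $u$, then (P3) gives
\begin{equation}\label{eq:cond}
\E_{c\sim\mu}[\sfL(u,c)]-c^*\ge\sum_a\pi_a(\bar c_a-c^*)\ge\frac{\bar c_b-c^*}k\ge0 .
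\end{equation}
By (P1) and (P2), $\E_\mu[\sfL(\alpha e_a,c)]\to\bar c_a$ as $\alpha\to+\infty$. So $\sfL$ preserves the Bayes error.

Now let $\mu$ be the conditional law of $c$ given $x$, and write $c^*(x)$ for $c^*$. Since $\sH$ is symmetric and complete, the best conditional error in $\sH$ is $c^*(x)$ for both losses. The claimed bound therefore reads
\[
\sE_\ldef(h)-\E[c^*(x)]\le k\big(\sE_\sfL(h)-\E[c^*(x)]\big).
\]
This is the expectation of \eqref{eq:cond} with $u=h(x)$ and $b=\hh(x)$.
\end{proof}

\section{Proofs of the connectivity results}\label{app:order}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:conn}
Let $F\colon\Delta\to\R$ be continuous and concave, with $F(s)=\ip{\bar c}s$ for all $k$-sparse $s$. Let $W=\{s\in\Delta:F(s)<\tau\}$. For $0\le j\le k-2$, every continuous $f\colon S^j\to W$ extends to a continuous map $B^{j+1}\to W$.
\end{lemma}

\begin{proof}
A continuous concave function on $\Delta$ is the infimum of its affine majorants, and every affine function on $\Delta$ has the form $\ip g\cdot$. So for each $z\in S^j$ there is $g\in\R^N$ with $\ip g\cdot\ge F$ on $\Delta$ and $\ip g{f(z)}<\tau$. The strict inequality persists near $z$. A partition of unity then gives a continuous $g\colon S^j\to\R^N$ such that, for all $z$,
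\[
\ip{g(z)}\cdot\ge F\ \text{ on }\Delta,\qquad\ip{g(z)}{f(z)}<\tau .
\]
Since $f(z)\in\Delta$, the open sets $O_a=\{z:g_a(z)<\tau\}$ cover $S^j$. Triangulate $S^j$ so finely that the closed star of each vertex $w$ lies in one of these sets, say $O_{a(w)}$. Define $\phi\colon S^j\to\Delta$ by $\phi(w)=e_{a(w)}$, extended affinely on each simplex.

Each $\phi(z)$ is a convex combination of at most $j+1$ vertices $e_a$, all with $g_a(z)<\tau$. Hence $\ip{g(z)}\cdot<\tau$ on the segment from $f(z)$ to $\phi(z)$, and this segment lies in $W$. So $f$ is homotopic to $\phi$ in $W$.

The same vertices satisfy $\bar c_a=F(e_a)\le g_a(z)<\tau$. Let $a^*$ minimize $\bar c_a$. The segment from $\phi(z)$ to $e_{a^*}$ consists of vectors with at most $j+2\le k$ nonzero entries. On it, $F=\ip{\bar c}\cdot<\tau$. Thus $\phi$, and hence $f$, is homotopic in $W$ to a constant map. Equivalently, $f$ extends to the ball.
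\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

Fix $\mu$ and $\tau$, and let $F(s)=\E_\mu[\ell(s,c)]$. By (P1) and (P2), Lemma~\ref{lem:conn} applies to $F$. Let $W^\circ$ be the set of points of $W$ with all entries positive. The map $u\mapsto(s(u),\sum_au_a)$ is a homeomorphism from the sublevel set onto $W^\circ\times\R$. It therefore suffices to extend any $f\colon S^j\to W^\circ$, $j\le k-2$, to the ball within $W^\circ$.

Let $G\colon B^{j+1}\to W$ be the extension given by Lemma~\ref{lem:conn}. For $\eta\in(0,1)$, put
\[
G_\eta(z)=\big(1-\eta(1-\|z\|)\big)G(z)+\eta(1-\|z\|)\,\one/N .
\]
This map equals $f$ on the sphere and has positive entries everywhere. By compactness, $\max F\circ G<\tau$. Since $F$ is uniformly continuous, $G_\eta$ takes values in $W^\circ$ for small $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}

The maps $p$ and $\theta$ are continuous, $p(u)$ and $u$ have the same maximizing indices, and
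\[
\max_au_a-1\le\theta(u)<\max_au_a .
\]
The left inequality gives the growth bound. For $s\in\Delta$ and $t\in\R$, we have $p(s+t\one)=s$ and $\theta(s+t\one)=t$, so
\begin{equation}\label{eq:core}
\sfL^\sharp_k(s+t\one,c)=\ell_k(s,c).
\end{equation}
By (P3), inequality \eqref{eq:cond} holds for $\sfL_k^\sharp$, and $\sfL_k^\sharp\ge\ldef/k$. By \eqref{eq:core}, $\sfL^\sharp_k(e_a,c)=c_a$. The proof of Theorem~\ref{thm:H} now applies.

Let $h^*$ be tie-free with zero deferral loss. Almost surely its selected action lies in $\argmin c$, so the second term of $\sfL^\sharp_k(\alpha h^*(x),c)$ is zero for all $\alpha>0$. The first term is bounded, and it is zero for large $\alpha$, since then $p(\alpha h^*(x))=e_{\hh^*(x)}$. Hence $\sE^*_{\sfL_k^\sharp}(\sH)=0$, which gives realizable consistency.

Finally, let $f$ map $S^j$ into a sublevel set $U$, with $j\le k-2$. Raise every coordinate of $f(z)$ that is below $\theta(f(z))$ linearly to that value. This leaves $p$ and $\theta$ unchanged and does not increase the loss. So $f$ is homotopic in $U$ to $p\circ f+(\theta\circ f)\one$. By \eqref{eq:core}, $p\circ f$ takes values in the set $W$ of Lemma~\ref{lem:conn} for $F=\E_\mu[\ell_k(\cdot,c)]$, and $W+\R\one\subseteq U$. Extend $p\circ f$ by that lemma, and extend $\theta\circ f$ to any continuous real function on the ball. \qed

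\section{Proof of the lower bounds}\label{app:lower}

Let $\sB$ be the finite set of vectors in $\sK\cap\{0,1\}^N$ with at least one zero entry. We say that an action $a$ is \emph{maximal} at $u$ if $u_a=\max_bu_b$. A finite positive combination of conditional errors, minus a constant, has strict sublevel sets that are sublevel sets of $\sfL$, as one sees by normalizing the weights.

\subsection{Connectivity forces ties}

For $T\subseteq[N]$, let $\Delta_T$ be the convex hull of $\{e_a:a\in T\}$. The lemma of \citet{kkm} states that if closed sets $(F_a)_{a\in A}$ in $\Delta_A$ satisfy $\Delta_T\subseteq\bigcup_{a\in T}F_a$ for every nonempty $T\subseteq A$, then they have a common point. We combine it with the standard carrier construction \citep{bj95}.

\begin{lemma}\label{lem:tie}
Let $\sfL$ have order $k$, and let $A$ be a set of $k$ actions. For each nonempty $T\subseteq A$, let $U_T$ be a sublevel set. Suppose that
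\begin{enumerate}
\item[(i)] $U_{\{a\}}\neq\emptyset$ for each $a\in A$;
\item[(ii)] $U_T\subseteq U_{T'}$ whenever $T\subseteq T'$;
\item[(iii)] every action maximal at a point of $U_T$ belongs to $T$.
\end{enumerate}
Then there is $u\in U_A$ at which all actions of $A$ are maximal.
\end{lemma}

\begin{proof}
We build a continuous $f\colon\Delta_A\to\R^N$ with $f(\Delta_T)\subseteq U_T$ by induction on $|T|$. At the vertices, use (i). For $|T|\ge2$, the boundary of $\Delta_T$ is a sphere of dimension $|T|-2\le k-2$. By (ii), $f$ already maps it into $U_T$, so $f$ extends over $\Delta_T$ within $U_T$.

Let $F_a$ be the closed set of $z\in\Delta_A$ such that $a$ is maximal at $f(z)$. By (iii), these sets satisfy the covering condition. Take $u=f(z)$ for a common point $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\paragraph{A family of distributions.}
There is a distribution $\mu_0$ with support $\sB$ under which all actions have the same mean cost $\gamma$. In the two-stage setting, take the uniform distribution. In the single-stage setting, take $y$ uniform and, independently, let the expert costs be independent Bernoulli variables of mean $1-1/n$.

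For each action $b$, there is a signed measure $\nu_b$ on $\sB$ of total mass zero with
\[
\sum_c\nu_b(c)\,c=e_b+\kappa_b\one\qquad\text{for some }\kappa_b\in\R .
\]
For an expert $b$, take the difference of the point masses at two vectors that differ only in coordinate $b$; then $\kappa_b=0$. For a label $b$, let $\delta_y$ be the point mass at the vector with true label $y$ and zero expert costs, and take
\[
\nu_b=\frac1n\sum_{y\in[n]}\delta_y-\delta_b-\frac1n\sum_{a>n}\nu_a,\qquad\kappa_b=-\frac1n .
\]

Choose $\eta>0$ so that $\mu_t=\mu_0+\sum_bt_b\nu_b$ is a probability distribution whenever $\|t\|_\infty\le\eta$. Its mean cost vector is $t+(\gamma+\ip t\kappa)\one$. Put
\[
Q(u)=\E_{c\sim\mu_0}[\sfL(u,c)]-\gamma,\qquad r_b(u)=\sum_c\nu_b(c)\sfL(u,c)-\kappa_b .
\]
Since $\sfL$ preserves the Bayes error, the surrogate regret of $u$ under $\mu_t$ is
\begin{equation}\label{eq:reg}
Q(u)+\sum_bt_b\,r_b(u)-\min_at_a\ \ge0 .
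\end{equation}
In particular $Q\ge0$. Let $G_b=Q+\eta r_b\ge0$ be the regret for $t=\eta e_b$. Taking $t=-\eta\one$ in \eqref{eq:reg} gives $\eta\sum_br_b\le Q+\eta$, and therefore
\begin{equation}\label{eq:budget}
\sum_bG_b(u)\le\eta+(N+1)Q(u).
\end{equation}

Under $\mu_{\eta e_b}$, action $b$ has deferral regret $\eta$. Apply the assumed bound to a distribution concentrated on one input. It gives $G_b(u)\ge\eta/C$ when $b$ is the only maximal action at $u$. By continuity,
\begin{equation}\label{eq:charge}
G_b(u)\ge\eta/C\quad\text{whenever $b$ is maximal at $u$.}
\end{equation}

\paragraph{Applying Lemma~\ref{lem:tie}.}
Fix a set $A$ of $k$ actions and $0<\epsilon<\eta/C$. Define the sublevel sets
\[
U_T=\Big\{u:Q(u)+\sum_{b\in[N]\setminus T}G_b(u)<\epsilon\Big\}.
\]
Condition (ii) follows from $G_b\ge0$, and (iii) from \eqref{eq:charge}. For (i), note that action $a$ is optimal under $\mu_0$ and under each $\mu_{\eta e_b}$ with $b\ne a$. Hence $Q+\sum_{b\ne a}G_b$ is $N$ times the surrogate regret under the average of these $N$ distributions, and its infimum is zero.

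Lemma~\ref{lem:tie} gives $u$ with $Q(u)<\epsilon$ at which $k$ actions are maximal. By \eqref{eq:budget} and \eqref{eq:charge}, $k\eta/C\le\eta+(N+1)\epsilon$. Letting $\epsilon\to0$ yields $C\ge k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b) and (c)}

For $c\in\sB$, put $\tL(u,c)=\sfL(u,c)-\inf_v\sfL(v,c)\ge0$. For distributions with costs in $\sB$, replacing $\sfL$ by $\tL$ does not change the minimizing sequences. Define the smallest charge for a mistake:
\[
\beta=\inf\big\{\tL(u,c):c\in\sB,\ \text{some action $b$ with $c_b=1$ is maximal at $u$}\big\}.
\]
By continuity, the infimum is unchanged if $b$ is required to be the only maximal action.

If $\beta=0$, then, since $\sB$ is finite, there are a fixed $c\in\sB$ and score vectors $u_i$ with $\tL(u_i,c)\to0$ and deferral loss $1$. Realizable consistency then fails for $\Hall$ and a point mass. So under the hypotheses of (b) or (c), we have $\beta>0$.

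\begin{lemma}\label{lem:witness}
Let $\sfL$ have order $k$ with $2\le k\le N_0$, and let $\beta>0$. There are an action $a$, vectors $c^0,\dots,c^m\in\sB$ and weights $w_1,\dots,w_m>0$ such that $c^0_a=1$, $c^i_a=0$ for $i\ge1$, and
\begin{equation}\label{eq:witness}
\frac1k\tL(u,c^0)+\sum_{i=1}^mw_i\tL(u,c^i)\ge\beta\qquad\text{for all }u\in\R^N .
\end{equation}
\end{lemma}

\begin{proof}
Choose a set $A$ of $k$ actions among the experts and, in the single-stage setting, label $1$. For every nonempty $T\subseteq A$ and every action $b\notin T$, some $c\in\sB$ vanishes on $T$ and has $c_b=1$. Indeed, give cost $0$ to the experts in $T$ and cost $1$ to the other experts. In the single-stage setting, take the true label to be $1$ if $b\ne1$, and $2$ if $b=1$.

In particular, for each $a\in A$ there is $d^a\in\sB$ that vanishes on $A\setminus\{a\}$ and has $d^a_a=1$. Define
\[
R_T(u)=\frac1k\sum_{a\in A}\tL(u,d^a)+\sum_{c\in\sB:\ c=0\text{ on }T}\tL(u,c),\qquad U_T=\{u:R_T(u)<\beta\}.
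\]
Enlarging $T$ removes nonnegative terms, so condition (ii) of Lemma~\ref{lem:tie} holds. If some $b\notin T$ is maximal at $u$, one term of the second sum is at least $\beta$, so (iii) holds.

If all actions of $A$ are maximal at $u$, the first part of $R_A(u)$ is at least $\beta$, so $u\notin U_A$. The conclusion of Lemma~\ref{lem:tie} is thus false, and (i) must fail. Hence $R_{\{a\}}\ge\beta$ everywhere for some $a\in A$. This is \eqref{eq:witness} with $c^0=d^a$, since every other cost vector appearing in $R_{\{a\}}$ vanishes at $a$.
\end{proof}

The next lemma turns such an inequality into a hard learning problem.

\begin{lemma}\label{lem:rays}
Let $\beta>0$. Take finitely many triples $(v^i,c^i,w_i)$, where $c^i\in\sB$, $w_i>0$, and $v^i\in\R^N$ has a unique maximal action $a_i$. Put
\[
\delta=\inf_{\alpha>0}\sum_iw_i\tL(\alpha v^i,c^i).
\]
For every $\lambda$ with $0<\lambda<\delta/\beta$, there are a distribution, a class $\sH$ closed under scaling, a tie-free $h^*\in\sH$ and $Z>0$ such that
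\[
\sE_\ldef(h^*)=\frac1Z\sum_iw_i\,c^i_{a_i},
\]
while every minimizing sequence eventually has deferral loss at least $\lambda/Z$.
\end{lemma}

\begin{proof}
Choose $c'\in\sB$ and $u'$ with $\lambda\tL(u',c')<\delta$, such that $u'$ has a unique maximal action and this action has cost $1$ under $c'$. Let $a'$ satisfy $c'_{a'}=0$, and let $c''\in\sB$ have exactly one zero entry. Since each $\tL(\cdot,c)$ has infimum zero, we can choose $u^i$ and $u''$ with
\begin{equation}\label{eq:small}
\sum_iw_i\tL(u^i,c^i)+\lambda\tL(u',c')+\frac\delta\beta\tL(u'',c'')<\delta .
\end{equation}
Then $\tL(u'',c'')<\beta$, so the zero-cost action of $c''$ is the only maximal action at $u''$.

Define the distribution and two hypotheses on distinct inputs as follows, where $Z$ is the total weight.
\[
\begin{array}{c|cccc}
\text{input}&\text{cost}&\text{probability}&h^*&h\\\hline
x_i&c^i&w_i/Z&v^i&u^i\\
x'&c'&\lambda/Z&e_{a'}&u'\\
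x''&c''&\delta/(\beta Z)&u''&u''
\end{array}
\]
Set both hypotheses to zero elsewhere, and let $\sH$ consist of their real multiples. Then $h^*$ is tie-free and has the stated deferral loss.

Every positive multiple of $h^*$ has $\sE_{\tL}\ge\delta/Z$, by the definition of $\delta$. So does every nonpositive multiple of $h^*$ or $h$, because an action of cost $1$ is then maximal at $x''$. On the other hand, $\sE_{\tL}(h)<\delta/Z$ by \eqref{eq:small}. A minimizing sequence therefore eventually consists of positive multiples of $h$, each of which pays cost $1$ at $x'$.
\end{proof}

\paragraph{Proof of (c).}
Apply Lemma~\ref{lem:rays} to all the terms of \eqref{eq:witness}, with $w_0=1/k$ and every $v^i=e_a$. Then $\delta\ge\beta$ and $\sum_iw_ic^i_a=1/k$. For every $\lambda\in(0,1)$, the approximation guarantee gives $\lambda/Z\le\rho/(kZ)$. Hence $\rho\ge k$. \qed

\paragraph{Proof of (b).}
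Apply Lemma~\ref{lem:rays} to the terms $i\ge1$ of \eqref{eq:witness}, again with $v^i=e_a$. All of them have $c^i_a=0$, so $\delta>0$ would contradict realizable consistency. Thus
\[
\inf_{\alpha>0}\sum_{i\ge1}w_i\tL(\alpha e_a,c^i)=0 .
\]
Since $\tL\le1$, inequality \eqref{eq:witness} now gives $\beta\le1/k$. For any $t>1/k$, there is therefore a point mass and a hypothesis with deferral regret $1$ and surrogate regret below $t$. Hence $\Gamma(t)\ge1$. \qed

\medskip
The attainment claims follow from Theorems~\ref{thm:real}, \ref{thm:H} and~\ref{thm:order}.

\section{Proofs of Propositions~\ref{prop:convex} and~\ref{prop:old}}\label{app:neg}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Suppose that $\sfL$ is convex in $u$ and realizable consistent for every class closed under scaling. As in Appendix~\ref{app:lower}, $\beta>0$. Since $N\ge3$, there are $c\in\sB$ and distinct actions $a,a',b$ with $c_a=c_{a'}=0$ and $c_b=1$. Let $v=3e_a+2e_b$ and $v'=3e_{a'}+2e_b$. Each has a unique maximal action, of cost zero, but $b$ is maximal at their midpoint. By convexity, for all $\alpha>0$,
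\[
\tL(\alpha v,c)+\tL(\alpha v',c)\ge2\,\tL\big(\alpha(v+v')/2,\,c\big)\ge2\beta .
\]
Lemma~\ref{lem:rays}, applied to $(v,c,1)$ and $(v',c,1)$, contradicts realizable consistency.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Take a single input, with $y$ uniform on $\{1,2\}$. Since \eqref{eq:old} is affine in $c_{n+1}$, the two cost models give the same conditional error,
\[
\frac12\sum_{y=1}^2\big[\gamma\Psi_q(s_y)+(1-\gamma)\Psi_q(s_y+s_{n+1})\big].
\]
Put $t=(s_1+s_2)/2$. We have $s_y+s_{n+1}\le1-s_{3-y}$, and $\Psi_q$ is decreasing and convex. So this error is at least
\[
\varphi(t)=\gamma\Psi_q(t)+(1-\gamma)\Psi_q(1-t).
\]
For $t\in(0,1/2)$, the value $\varphi(t)$ is approached as $(s_1,s_2,s_{n+1})\to(t,t,1-2t)$.

The function $\varphi$ is strictly convex, and its minimizer $t^*$ satisfies $(t^*/(1-t^*))^{1-q}=\gamma/(1-\gamma)$. The assumption on $\gamma$ gives $1/3<t^*<1/2$, so the infimum of the conditional error is $\varphi(t^*)$. Deferring requires $s_{n+1}\ge\max\{s_1,s_2\}$. This forces $t\le1/3$, and hence an error of at least $\varphi(1/3)>\varphi(t^*)$. A minimizing sequence therefore eventually does not defer and has deferral loss at least $1/2$. The Bayes error is $\gamma<1/2$.
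\end{proof}

\end{document}
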